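# When the mean posterior variance of a smoothing spline is proportional to the mean squared error, and when that error can be estimated

Claude

*Autonomous unpublished manuscript*

## Abstract

Wahba (1983) conjectured that, for regression functions in $W_2^m$, the mean posterior variance of an optimally tuned $m$th order smoothing spline is asymptotically proportional to its expected mean squared error. Nychka (1990) proved a cross validated version for functions in $W_2^{2m}$ that satisfy the natural boundary conditions. We determine exactly when the conclusion holds. We assume i.i.d. errors with finite variance and regular or random knots with a positive continuous density. Polynomials of degree less than $m$ are excluded, and the cross validation search is kept away from interpolation.

The ratio of the two quantities converges if and only if the limiting squared bias is regularly varying, and the limit is an explicit function of the index. As a result the conjecture is true in $W_2^{2m}$ without boundary conditions, and false in $W_2^s$ for $m\le s<2m$. A different statistic is a ratio consistent estimate of the mean squared error in $W_2^s$ for all $s>m$. With normal errors no statistic has this property for $s=m$.

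Subject Classification: Primary 62G08, Secondary 62G15, 62G20.

Key Words and Phrases: smoothing spline, posterior variance, risk estimate, cross validation, regular variation.

## 1. Introduction

Suppose that data follow the model
$$Y_k=f(t_k)+e_k,\qquad k=1,\dots,n,$$
with knots $t_k\in[0,1]$. The errors are i.i.d. and independent of the knots, with mean zero and variance $\sigma^2\in(0,\infty)$. Write $W_2^s$ for the $L^2$ Sobolev space on $[0,1]$ of real order $s$. For $m\ge1$ the natural smoothing spline $f_\lambda$ minimizes
$$\frac1n\sum_{k=1}^n[Y_k-u(t_k)]^2+\lambda\int_0^1(u^{(m)})^2\tag{1.1}$$
over $u\in W_2^m$. Its values at the knots form the vector $A(\lambda)Y$.

The spline is also a posterior mean under a partially diffuse Gaussian prior, and the posterior covariance at the knots is $\sigma^2A(\lambda)$ (Wahba 1978, 1983). The frequency interpretation of the resulting intervals (Nychka 1988) rests on comparing the mean posterior variance $\sigma^2\operatorname{tr}A(\lambda)/n$ with the mean squared error
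$$T_n(\lambda)=\frac1n\sum_{k=1}^n[f_\lambda(t_k)-f(t_k)]^2 .$$

Let $R_n(\lambda)$ be the expectation of $T_n(\lambda)$ given the knots. Let $\lambda^o$ minimize it, and put $R_n^o=R_n(\lambda^o)$. In practice $\lambda^o$ and $\sigma^2$ are replaced by a minimizer $\hat\lambda$ of the generalized cross validation function $V$ and by $\hat\sigma^2$, where
$$V(\lambda)=\frac{n|(I-A(\lambda))Y|^2}{[\operatorname{tr}(I-A(\lambda))]^2},\qquad \hat\sigma^2=\frac{|(I-A(\hat\lambda))Y|^2}{\operatorname{tr}(I-A(\hat\lambda))}.$$
Define
$$Q_n^o=\frac{\sigma^2\operatorname{tr}A(\lambda^o)}{nR_n^o},\qquad Q_n=\frac{\hat\sigma^2\operatorname{tr}A(\hat\lambda)}{nR_n^o},\qquad K(q)=\frac{2m}{2m-1}\cdot\frac q{q+1}.$$
In this notation the conjecture of Wahba (1983) reads:

(1.2) *If $f\in W_2^m$, then $Q_n^o$ converges to a constant in $[1,K(4m)]$.*

Call $f$ *nontrivial* if it is not a polynomial of degree less than $m$, and let
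$$\mathcal S=\{f\in W_2^{2m}: f^{(k)}(0)=f^{(k)}(1)=0,\ m\le k\le 2m-1\}.$$
Nychka (1990) proved that $Q_n\to K(4m)$ in probability for nontrivial $f\in\mathcal S$. In the report version, which we follow, his Theorem 1.1 assumes eight error moments, a $C^\infty$ knot density, $m\ge2$ and a search over $\lambda\ge n^{-4m/5}$. (Its introduction prints the reciprocal constants. Its Theorem 2.1 has the value $K(4m)$.) He singled out the boundary conditions as the main limitation.

We give a necessary and sufficient condition in place of $f\in\mathcal S$. In this section the knots are a random sample from a continuous, strictly positive density $g$ on $[0,1]$, and $\hat\lambda$ minimizes $V$ over $[n^{-a},\infty]$. The exponent $a$ is any fixed number with $2m/(2m+1)<a<2m$, so Nychka's choice is allowed.

For $h>0$ let $u_h$ minimize $\int(f-u)^2g+h^{2m}\int(u^{(m)})^2$ over $W_2^m$, and set
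$$B(h)=\int_0^1(f-u_h)^2g .$$
This is the limiting squared bias at $\lambda=h^{2m}$. It is *regularly varying with index $q$* if $B(yh)/B(h)\to y^q$ as $h\to0$, for every $y>0$.

**Theorem 1.1.** *Let $f\in W_2^m$ be nontrivial.*

*a) $Q_n$ converges in distribution if and only if $B$ is regularly varying. In that case the index $q$ lies in $[2m,4m]$ and $Q_n\xrightarrow{P}K(q)$.*

*b) In all cases $Q_n\le K(4m)+o_p(1)$, and every limit point of*
$$\bar Q_n=\frac1{\log n}\sum_{k\le n}\frac{E\min(Q_k,2)}k$$
*lies in $[K(2m),K(4m)]$.*

*Both statements also hold with $Q_n^o$ in place of $Q_n$.*

Since $1<K(2m)<K(4m)<2$, part b) shows that the bounds in (1.2) always hold in logarithmic average. Convergence itself depends on the smoothness of $f$.

**Theorem 1.2.** *a) If $f\in W_2^{2m}$ is nontrivial, then $Q_n$ and $Q_n^o$ converge in probability. The limit is $K(4m)$ if $f\in\mathcal S$. Otherwise it is $K(2k+1)$, where $k\ge m$ is the least order for which $f^{(k)}(0)$ and $f^{(k)}(1)$ are not both zero.*

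*b) There is a nontrivial $f$ that belongs to $W_2^s$ for all $s<2m$, satisfies all the natural boundary conditions, and has the following property. Every number in $[0,K(4m)]$ is the limit in probability of both $Q_n$ and $Q_n^o$ along some subsequence.*

Thus (1.2) is false, and $2m$ is the exact Sobolev order at which it becomes true. For cubic splines the limits in part a) are $10/9$, $7/6$ and $32/27$. Only the last is covered by Nychka's theorem.

Nychka obtained his result from a risk estimate $V(\hat\lambda)-\hat S_n^2$, where $\hat S_n^2$ estimates $S_n^2=n^{-1}\sum e_k^2$. His $\hat S_n^2$ has the constant $K(4m)$ built into it. We keep the subtraction but use an estimate that does not depend on the form of the bias.

Divide $[0,1]$ into $N$ equal cells. Let $P$ be the hat matrix for least squares fitting of a separate polynomial of degree $m$ on each cell. With $\hat e=(I-P)Y$, put
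$$\hat S_n^2=\frac1n\sum_{k=1}^n(1+P_{kk})\hat e_k^2,\qquad \hat T_n=V(\hat\lambda)-\hat S_n^2.\tag{1.3}$$

**Theorem 1.3.** *a) Take $N=\lceil n^{2/(4m+1)}/\log n\rceil$. Then $\hat T_n/R_n^o\xrightarrow{P}1$ and $\hat T_n/T_n(\hat\lambda)\xrightarrow{P}1$ for every nontrivial $f\in\bigcup_{s>m}W_2^s$.*

*b) Take $N=\lceil n^{2/(4m+1)}\rceil$. Then the same two limits hold for every $f\in W_2^m\setminus\mathcal S$.*

*c) Suppose the errors are normal. Let $\hat R_n\ge0$ be any statistics, possibly depending on $\sigma$ and $g$. Assume that for each nontrivial $f\in\mathcal S$ there is a constant $C_f$ with $P_f(\hat R_n\le C_fR_n^o)\to1$. Then, for all $f$ in a dense $G_\delta$ subset of $W_2^m$, the ratio $\hat R_n/R_n^o$ tends to zero in probability along a subsequence.*

So the nontrivial members of $W_2^m$ split into two classes, inside and outside $\mathcal S$. Each class has a ratio consistent risk estimate, but under normal errors their union has none.

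By Theorem 1.1b), part c) applies to the estimated mean posterior variance. Theorem 1.1a) then shows that (1.2) fails for a generic $f\in W_2^m$ in the sense of Baire category. This last conclusion holds for every error law, because $B$ does not depend on that law.

Later work on credible sets has compared posterior spread with error mainly in order of magnitude. Szabó, van der Vaart and van Zanten (2015) and Sniekers and van der Vaart (2015) prove coverage of inflated credible sets under normal errors and polished tail conditions. The first of these papers also defeats an empirical Bayes procedure with gaps in the coefficient sequence, a device we use for Theorem 1.2b). Computing the ratio from an assumed power law for the bias is the calculation behind Wahba's conjecture. Knapik, van der Vaart and van Zanten (2011) make related calculations with regularly varying sequences. That the boundary can dominate the bias is due to Rice and Rosenblatt (1983); see also Utreras (1988). We know of no earlier necessary condition for convergence of the ratio.

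Parts a) and b) of Theorem 1.3 adapt the principle behind adaptive confidence balls. A squared distance can be estimated with error of order $N^{-2s}+\sqrt N/n$, which permits adaptation up to twice the assumed smoothness (Cai and Low 2006, Robins and van der Vaart 2006, Bull and Nickl 2013). The lower bounds in that work concern coverage that is uniform in $f$, whereas part c) assumes no uniformity. Sudjianto and Zhang (2026) use a similar cancellation of noise under two moments, subject to a balance condition on the bias of their noise estimate.

Section 2 gives the general statement. Section 3 collects the lemmas needed for its proof, which is in Section 4. Section 5 studies the bias and proves Theorem 1.2.

## 2. General Theorem

Let $G$ be a distribution on $[0,1]$ with a continuous, strictly positive density $g$. Let $G_n$ be the empirical distribution of the knots, and put $D_n=\sup|G_n-G|$. Two kinds of knots are allowed.

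**A. Designed knots.** The knots are nonrandom, may change with $n$, and satisfy $D_n=O(1/n)$.

**B. Random knots.** The knots are i.i.d. with distribution $G$.

In both cases $D_n=O_p(n^{-1/2})$. Let $\hat\lambda$ minimize $V$ over $[\lambda_n,\infty]$, where $\lambda_n>0$ may depend on the knots. The conditions are as follows.

**(F1)** The errors are independent of the knots and i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$.

**(F2)** For some $\theta\in(0,1)$, with probability tending to one, $\operatorname{tr}A(\lambda_n)\le\theta n$ and $\lambda_n\le\lambda^o$.

**(F3)** $f\in W_2^m$ is nontrivial.

Lemmas 3.1 and 3.2 show that the choices $\lambda_n=n^{-a}$ of Section 1 satisfy (F2) for every such $f$. Some restriction on the search is necessary in this generality. If exactly two knots coincide and the errors are $\pm1$, then with probability $1/2$ the two responses agree and $V(\lambda)\to0$ as $\lambda\to0$.

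Put
$$\alpha=\frac1\pi\int_0^1g^{1/2m},\qquad \ell_i=\int_0^\infty\frac{dx}{(1+x^{2m})^i},\qquad\gamma=\sigma^2\alpha\ell_2 .$$
Integration by parts gives $\ell_1/\ell_2=2m/(2m-1)$. For real $x>0$ define
$$F_x(h)=B(h)+\frac\gamma{xh},\qquad \rho(x)=\min_{0<h\le1}F_x(h).$$

**Theorem 2.1.** *Assume (F1)–(F3), with knots of either kind.*

*a) Each of $R_n^o$, $T_n(\hat\lambda)$ and $V(\hat\lambda)-S_n^2$ equals $\rho(n)[1+o_p(1)]$.*

*b) The conclusions of Theorem 1.1 hold, and*
$$\bar Q_n=\frac{2m}{2m-1}\cdot\frac{\log(1/\rho(n))}{\log n}+o(1).\tag{2.1}$$

*c) If $f\in W_2^s$ with $m\le s<m+1$, and $N=o(\sqrt n)$, then*
$$\hat S_n^2-S_n^2=O_p(N^{-2s}+\sqrt N/n).\tag{2.2}$$
*Parts a) and b) of Theorem 1.3 hold.*

*d) For normal errors, part c) of Theorem 1.3 holds.*

Theorem 1.2 is proved in Section 5 in the same generality.

## 3. Preliminary Results

The first two lemmas replace $R_n$ by $F_n$. The next three treat cross validation under two moments. The last relates the minimizers of $F_n$ to regular variation.

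From now on functions of $\lambda$ are written as functions of $h=\lambda^{1/2m}$, with the values at $0$ and $\infty$ defined by continuity. The letters $c,C$ denote positive constants that do not depend on $n$ or $h$. We ignore the finitely many $n$ for which the spline or $V$ is undefined.

With $\mathbf f=(f(t_k))_{k\le n}$, let
$$\mu_i=n^{-1}\operatorname{tr}A^i,\qquad B_n=n^{-1}|(I-A)\mathbf f|^2,\qquad\text{so that } R_n=B_n+\sigma^2\mu_2 .$$
Let $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_n$ be the inner products of $L^2(G)$ and $L^2(G_n)$. Put $J(u,v)=\int u^{(m)}v^{(m)}$, $J(v)=J(v,v)$, and
$$\langle u,v\rangle_*=\langle u,v\rangle+h^{2m}J(u,v).$$
For $h\le1$ the rescaled Sobolev inequalities give
$$\|v^{(j)}\|\le Ch^{-j}\|v\|_*\quad(j\le m),\qquad \sup|v^{(j)}|\le Ch^{-j-1/2}\|v\|_*\quad(j<m).\tag{3.1}$$

We use the following classical facts. The operator $(-1)^mg^{-1}D^{2m}$ with domain $\mathcal S$ is self-adjoint in $L^2(G)$, and its quadratic form is $J$ on $W_2^m$. It has an orthonormal basis of eigenfunctions $\varphi_j$, with eigenvalues $0=\delta_1=\dots=\delta_m<\delta_{m+1}\le\cdots$ satisfying
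$$\delta_j\sim(j/\alpha)^{2m}.\tag{3.2}$$
For smooth $g$, see Naimark (1967). For continuous $g$, (3.2) follows from the minimax principle by bracketing $g$ between smooth weights.

With $f_j=\langle f,\varphi_j\rangle$,
$$B(h)=\sum_jf_j^2\left(\frac{h^{2m}\delta_j}{1+h^{2m}\delta_j}\right)^2.\tag{3.3}$$
Hence $B$ is positive, continuous and increasing, and
$$B(h)\le h^{2m}J(f),\qquad B(yh)\le y^{4m}B(h)\ \ (y\ge1),\qquad \lim_{h\to0}\frac{B(h)}{h^{4m}}=\sum_j\delta_j^2f_j^2.\tag{3.4}$$
The last limit is finite exactly when $f\in\mathcal S$. Put $r_n=n^{-4m/(4m+1)}$. Minimizing over $h$ gives
$$cr_n\le\rho(n)\le Cn^{-2m/(2m+1)},\qquad \frac{\rho(n)}{r_n}\begin{cases}=O(1),&f\in\mathcal S,\\ \to\infty,&f\notin\mathcal S.\end{cases}\tag{3.5}$$
Since $\rho(x)$ decreases and $x\rho(x)$ increases, $\log\rho$ is a Lipschitz function of $\log x$.

The matrix $A$ is symmetric and its eigenvectors do not depend on $h$. Its eigenvalues are
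$$a_{jn}=\max_{\dim E=j}\ \min_{0\ne v\in E}\frac{\|v\|_n^2}{\|v\|_n^2+h^{2m}J(v)},\tag{3.6}$$
where $E$ ranges over subspaces of $W_2^m$. The first $m$ equal one, and (3.6) is zero for $j>n$.

The first lemma follows the method of Cox (1988), which compares the discrete and continuous problems through $D_n$.

**Lemma 3.1.** *Let $d(h)=\min\{n,\max(1,1/h)\}$. Then $\operatorname{tr}A\le Cd(h)$ for all $h$. Along any sequence of knots and values $h\le1$ with $D_n/h\to0$, we eventually have*
$$|B_n-B|\le C\left(D_nB/h+D_n\sqrt B+D_n^2\right).\tag{3.7}$$
*If also $h\to0$, then $h\operatorname{tr}A^i\to\alpha\ell_i$ for $i=1,2$.*

*Proof.* Given an integer $L\ge1$, take the multiples of $1/L$ together with the corresponding quantiles of $G_n$. These are at most $2L$ points. Each open interval between them has length and $G_n$-mass at most $1/L$. If $v,\dots,v^{(m-1)}$ vanish at all these points, Taylor's formula gives $\|v\|_n^2\le L^{-2m}J(v)$. Such $v$ form a subspace of codimension at most $2mL$, so (3.6) yields
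$$a_{jn}\le\min\{1,C(jh)^{-2m}\},\qquad j>2m.\tag{3.8}$$
This proves the first assertion.

Put $\epsilon=D_n/h$. Integration by parts gives
$$|\langle u,v\rangle_n-\langle u,v\rangle|\le CD_n(\|u'\|\|v\|+\|u\|\|v'\|).\tag{3.9}$$
By (3.1), $|\|v\|_n^2-\|v\|^2|\le C\epsilon\|v\|_*^2$. Comparing (3.6) with its analogue for $G$ shows that $|a_{jn}-(1+h^{2m}\delta_j)^{-1}|\le C\epsilon$ for all $j$. Now
$$h\operatorname{tr}A^i=\int_0^\infty a_{\lceil x/h\rceil,n}^i\,dx .$$
By (3.2) the integrand tends to $[1+(x/\alpha)^{2m}]^{-i}$, and (3.8) justifies dominated convergence.

For the bias let $b=f-u_h$. The eigenfunction expansion gives $\|b\|\le\|f\|$ and $J(b)\le J(f)$, so $\|b'\|\le C$. Write the spline fitted to the noiseless data as $u_h-w$. Subtracting the two sets of normal equations gives
$$\langle w,v\rangle_n+h^{2m}J(w,v)=\langle b,v\rangle-\langle b,v\rangle_n,\qquad v\in W_2^m.$$
Take $v=w$ and use (3.9). For small $\epsilon$ we obtain $\|w\|_n\le C\|w\|_*\le C(D_n+\epsilon\|b\|)$. Also $|\|b\|_n^2-\|b\|^2|\le CD_n\|b\|$. Since $B_n=\|b+w\|_n^2$ and $B=\|b\|^2$, (3.7) follows. ∎

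Call a sequence $h_n$ *efficient* if $F_n(h_n)/\rho(n)\to1$. For a random sequence the convergence is in probability. Define
$$\kappa_x(h)=\frac{\gamma}{xh\rho(x)}.$$
For an efficient sequence this is asymptotically the share of the risk that is due to variance.

**Lemma 3.2.** *$R_n^o/\rho(n)\xrightarrow{P}1$. Any random sequence with $R_n(h_n)/R_n^o\xrightarrow{P}1$ is efficient, satisfies $P(h_n\ge cn^{-1/(2m+1)})\to1$, and has*
$$\frac{\sigma^2\mu_1(h_n)}{R_n^o}=\frac{2m}{2m-1}\kappa_n(h_n)+o_p(1).\tag{3.10}$$

*Proof.* Since $D_n^2=O_p(1/n)$, Lemma 3.1 shows that
$$R_n(h_n)/F_n(h_n)\xrightarrow{P}1\quad\text{whenever } h_n\xrightarrow{P}0\text{ and }\sqrt n\,h_n\xrightarrow{P}\infty.\tag{3.11}$$
By (3.5), the minimizer of $F_n$ tends to zero and is at least $cn^{-1/(2m+1)}$. Hence $R_n^o\le\rho(n)[1+o_p(1)]$.

Now suppose $R_n(h_n)\le\rho(n)[1+o_p(1)]$. The function $B_n$ is nondecreasing, and $B_n(h)\xrightarrow{P}B(h)>0$ for fixed $h\le1$. Therefore $h_n\xrightarrow{P}0$. The term $\sigma^2\mu_2$ is nonincreasing, and at $h=cn^{-1/(2m+1)}$ it is asymptotic to $\gamma c^{-1}n^{-2m/(2m+1)}$. This exceeds $2\rho(n)$ when $c$ is small, which gives the lower bound on $h_n$.

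So (3.11) applies to $h_n$. Because $F_n(h_n)\ge\rho(n)$ when $h_n\le1$, we obtain efficiency and the limit of $R_n^o/\rho(n)$. Finally, (3.10) follows from the trace limit in Lemma 3.1. ∎

**Lemma 3.3.** *There are functions $M_0,\dots,M_n\ge1$ of the knots, with $M_0+n^{-1}\sum_{k\ge1}M_k=O_p(1)$, such that for all $h$:*

*a) $A_{kk}\le M_k\mu_2$ for $k=1,\dots,n$;*

*b) $\mu_2\le M_0(\mu_2-\mu_1^2)$ whenever $\mu_1\le\theta$.*

*Proof.* Divide a dyadic interval of length $\ell$ into $2m+1$ equal pieces. Call the interval *good* if each piece contains at least $c_0n\ell$ knots, where $c_0=\min g/(8m+4)$, and *bad* otherwise. A given interval is bad with probability at most $Ce^{-cn\ell}$. In Case B this is Chernoff's bound, and it remains true conditionally on any one knot. In Case A it holds because all intervals with $n\ell\ge C$ are good.

Let $I$ be good. In each of $m$ nonadjacent pieces choose the knot at which $v^2$ is smallest. Lagrange interpolation at these knots, applied to the Taylor polynomial of $v$, gives
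$$\sup_Iv^2\le C\ell^{-1}\left[\|v\|_n^2+\ell^{2m}J(v)\right].$$
On the other hand, the normal equations for (1.1) give
$$nA_{kk}=\sup_v\frac{v(t_k)^2}{\|v\|_n^2+h^{2m}J(v)}.$$

For $h\ge1/n$ choose the dyadic $\ell$ with $\ell\le\min(h,1)<2\ell$. If the interval of length $\ell$ containing $t_k$ is good, then $nA_{kk}\le Cd(h)$. If it is bad, then $nA_{kk}\le n\le2n\ell\,d(h)$. For $h<1/n$ we have $nA_{kk}\le n=d(h)$. In every case $nA_{kk}\le L_kd(h)$, where
$$L_k=C+\sum_\ell2n\ell\,\mathbf 1\{\text{the interval of length }\ell\text{ containing }t_k\text{ is bad}\}.$$
The sum is over dyadic $\ell\le1$, so $EL_k\le C+C\sum_\ell n\ell e^{-cn\ell}\le C$.

Similarly, Markov's inequality shows that
$$L_0=1+\sum_\ell n\ell\,\mathbf 1\{\text{more than half of the intervals of length }\ell\text{ are bad}\}$$
has bounded expectation. If $j\le n/(4L_0)$, choose a dyadic $\ell$ with $2j\le1/\ell<4j$. Then $n\ell\ge L_0$, so the indicator for this $\ell$ is zero and at least $j$ intervals are good.

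On $j$ good intervals place rescaled copies of a smooth bump that equals one on the middle piece. On their span $J(v)\le Cj^{2m}\|v\|_n^2$. By (3.6), $a_{jn}\ge[1+C(jh)^{2m}]^{-1}$. Together with $a_{1n}=1$, this shows that at least $cd(h)/L_0$ eigenvalues exceed $(1+\theta)/2$.

Consequently $n\mu_2\ge cd(h)/L_0$, which gives a) with $M_k=CL_0L_k$. If $\mu_1\le\theta$, then
$$n(\mu_2-\mu_1^2)=\sum_{j\le n}(a_{jn}-\mu_1)^2\ge cd(h)/L_0 .$$
Since $n\mu_2\le Cd(h)$, this gives b). ∎

The next two lemmas establish the asymptotic optimality of cross validation in the form needed here. Under stronger assumptions on the errors this goes back to Speckman (1983), Cox (1984) and Li (1986). The use of monotonicity in $h$ is in the spirit of Kneip (1994).

**Lemma 3.4.** *For $i=1,2$,*
$$\sup_h\frac{|e'A^ie-\sigma^2\operatorname{tr}A^i|+|\mathbf f'(I-A)^ie|}{nR_n(h)}\xrightarrow{P}0 .$$

*Proof.* Let $\nu=n\rho(n)$, so that $\nu\ge cn^{1/(4m+1)}$, and let $\tau(h)=\operatorname{tr}A^i$. By Lemmas 3.2 and 3.3a), $\tau+\nu\le O_p(1)\,nR_n$ uniformly in $h$. Moments below are conditional on the knots.

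*The quadratic term.* Fix $\epsilon>0$. Write $e_k^2-\sigma^2=\xi_k+\zeta_k$, where the $\xi_k$ are i.i.d., bounded and centered, and $E|\zeta_k|\le\epsilon$. Then
$$e'A^ie-\sigma^2\tau=\Big[\sum_{k\ne l}(A^i)_{kl}e_ke_l+\sum_k(A^i)_{kk}\xi_k\Big]+\sum_k(A^i)_{kk}\zeta_k .$$
By Lemma 3.3a), the last sum is at most $\tau n^{-1}\sum M_k|\zeta_k|$ in absolute value, for all $h$ at once. The factor multiplying $\tau$ has mean at most $\epsilon n^{-1}\sum M_k$. The bracket has mean zero and variance at most $C_\epsilon\tau$.

Form a grid from $h=0$ and the points at which $\tau=m(1+\epsilon)^l$, $l=0,1,\dots$. Over this grid $\sum\tau/(\tau+\nu)^2\le C_\epsilon/\nu$. By Chebyshev's inequality the bracket is $o_p(\tau+\nu)$ uniformly on the grid.

Both $e'A^ie$ and $\tau$ are monotone in $h$. Between two adjacent grid points, $|e'A^ie-\sigma^2\tau|$ therefore exceeds the larger of its endpoint values by at most $\sigma^2\epsilon\tau$. Letting $n\to\infty$ and then $\epsilon\to0$ disposes of this term.

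*The linear term.* Let $p_j$ and $z_j$ be the coordinates of $\mathbf f$ and $e$ in the eigenbasis of $A$. The $z_j$ are uncorrelated with variance $\sigma^2$. Put
$$Z_k=\sum_{j\ge k}p_jz_j,\qquad\beta_k=1+\sum_{j\ge k}p_j^2\le Cn,\qquad Z^*=\max_k\frac{|Z_k|}{\sqrt{\beta_k}} .$$
Summation by parts gives $Z^*\le2\max_k|\sum_{j\ge k}p_jz_j/\sqrt{\beta_j}|$.

The Rademacher–Menshov inequality (Doob 1953, Chapter IV) states that $E\max_k(\sum_{j\le k}X_j)^2\le(\log_24n)^2\sum EX_j^2$ for orthogonal $X_1,\dots,X_n$. Since $\sum p_j^2/\beta_j\le\log\beta_1$, it yields $Z^*=O_p(\log^{3/2}n)$.

The weights $c_j=(1-a_{jn})^i$ are nondecreasing in $j$. Let $k(x)$ be the first index with $c_j>x$, or $n+1$ if there is none. Then
$$\mathbf f'(I-A)^ie=\int_0^1Z_{k(x)}\,dx,\qquad \beta_{k(x)}\le\min\{Cn,(1+nB_n)/x^2\}.$$
Thus $|\mathbf f'(I-A)^ie|\le CZ^*\sqrt{1+nB_n}\,\log n$ for all $h$. This is $o_p(nR_n)$ uniformly, because $\nu$ grows at least like a power of $n$. ∎

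**Lemma 3.5.** *Each of $R_n(\hat h)$, $T_n(\hat h)$ and $V(\hat h)-S_n^2$ equals $R_n^o[1+o_p(1)]$. Also $\hat\sigma^2\xrightarrow{P}\sigma^2$.*

*Proof.* All remainders in this proof are uniform in $h$. Expanding the squares and applying Lemma 3.4 gives $T_n=R_n+o_p(R_n)$ and
$$n^{-1}|(I-A)Y|^2=S_n^2+R_n-2\sigma^2\mu_1+o_p(R_n).$$
We have $S_n^2\xrightarrow{P}\sigma^2$, and $\mu_1=O_p(R_n)$ by Lemma 3.3a). Therefore
$$(1-\mu_1)^2(V-S_n^2)=R_n-\sigma^2\mu_1^2+o_p(R_n).\tag{3.12}$$
In particular $V-S_n^2=R_n[1+o_p(1)]$ along any random sequence for which $R_n\xrightarrow{P}0$. One such sequence is $h^o$.

By (3.12) and Lemma 3.3b), with probability tending to one, $V-S_n^2\ge R_n/(2M_0)$ throughout the search range. By (F2), $V(\hat h)\le V(h^o)$ with probability tending to one. Hence $R_n(\hat h)=O_p(R_n^o)$, which tends to zero.

So $V-S_n^2=R_n[1+o_p(1)]$ at $\hat h$ as well. Using $V(\hat h)\le V(h^o)$ again gives $R_n(\hat h)/R_n^o\xrightarrow{P}1$. Finally, $\hat\sigma^2=[1-\mu_1(\hat h)]V(\hat h)\xrightarrow{P}\sigma^2$. ∎

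The last lemma is deterministic. Part c) is a Tauberian argument of the kind used for conjugate functions in the theory of regular variation (Bingham, Goldie and Teugels 1987). It has to work with approximate minimizers, because $F_n$ may have several distant near minima and $\hat h/h^o$ is not known to converge.

**Lemma 3.6.** *Let $h_n$ be a nonrandom efficient sequence, and write $\kappa_n=\kappa_n(h_n)$.*

*a) $\limsup\kappa_n\le4m/(4m+1)$.*

*b) Suppose that $q>0$, $\eta_i\to0$, and $B(y\eta_i)/B(\eta_i)\to y^q$ for all $y>0$. If $n_i\eta_iB(\eta_i)\to\gamma$, then $\kappa_{n_i}\to q/(q+1)$.*

*c) If $\kappa_n$ converges, then $B$ is regularly varying.*

*Proof.* a) Let $\kappa$ be a limit point. Since $h_n\to0$, for each $y\ge1$ we eventually have $\rho(n)\le F_n(yh_n)$. By (3.4), $1\le(1-\kappa)y^{4m}+\kappa/y$. Equality holds at $y=1$, so the derivative there is nonnegative. That is, $4m(1-\kappa)\ge\kappa$.

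b) The functions $F_{n_i}(y\eta_i)/B(\eta_i)$ converge to $y^q+1/y$. Each of their two terms is monotone in $y$. Hence the convergence is locally uniform, and efficiency keeps $y_i=h_{n_i}/\eta_i$ in a compact subset of $(0,\infty)$. It follows that $y_i$ tends to the unique minimizer of $y^q+1/y$, which satisfies $y^{q+1}=1/q$. Thus $\kappa_{n_i}\to1/(1+y^{q+1})=q/(q+1)$.

c) For $a>0$ and $h\le1$ we have $\rho(ax)\le F_{ax}(h)=F_x(h)+(a^{-1}-1)\gamma/(xh)$. Since $\log z\le z-1$,
$$\log\frac{\rho(ax)}{\rho(x)}\le(a^{-1}-1)\kappa_x(h)+\frac{F_x(h)}{\rho(x)}-1.\tag{3.13}$$

Let $\kappa=\lim\kappa_n$ and put $h_x=h_{\lfloor x\rfloor}$. Then $F_x(h_x)/\rho(x)\to1$ and $\kappa_x(h_x)\to\kappa$ as $x\to\infty$. Apply (3.13) successively $L$ times with ratio $a^{1/L}$ to get
$$\limsup_{x\to\infty}\log\frac{\rho(ax)}{\rho(x)}\le L(a^{-1/L}-1)\kappa .$$
As $L\to\infty$ the right side tends to $-\kappa\log a$. The same bound with $1/a$ gives the reverse inequality. So $\rho(ax)/\rho(x)\to a^{-\kappa}$, and (3.5) forces $0<\kappa<1$. Moreover
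$$h_x\sim\eta(x):=\frac\gamma{\kappa x\rho(x)},\qquad B(h_x)\sim(1-\kappa)\rho(x).$$

Fix $y>0$. If $a^{\kappa-1}>y$, then eventually $y\eta(x)\le h_{ax}$. By monotonicity,
$$\limsup_{x\to\infty} B(y\eta(x))/\rho(x)\le(1-\kappa)a^{-\kappa}.$$
If $a^{\kappa-1}<y$, the corresponding lower bound holds for the lower limit. Hence $B(y\eta(x))/\rho(x)\to(1-\kappa)y^{\kappa/(1-\kappa)}$. The function $\eta$ is continuous and tends to zero, so it takes every small positive value. Thus $B$ is regularly varying with index $\kappa/(1-\kappa)$. ∎

## 4. Proof of Theorem 2.1

Part a) follows from Lemmas 3.2 and 3.5.

**Proof of b).** By the same lemmas $\hat h$ is efficient and
$$Q_n=\frac{2m}{2m-1}\kappa_n(\hat h)+o_p(1).\tag{4.1}$$
The same is true of $h^o$ and $Q_n^o$. Nothing else about $\hat h$ is used below, so the argument covers both ratios.

There are $\epsilon_n\to0$ such that, with probability tending to one, $\hat h$ lies in $\{h\le1:F_n(h)\le(1+\epsilon_n)\rho(n)\}$. Every selection from these sets is efficient. Parts a) and b) of Lemma 3.6 therefore hold for $\hat h$ in probability. In particular $Q_n\le K(4m)+o_p(1)$.

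Suppose $B$ is regularly varying with index $q$. Then $\log B(h)/\log h\to q$, so $2m\le q\le4m$ by (3.4). Apply Lemma 3.6b) with $\eta_n$ solving $n\eta_nB(\eta_n)=\gamma$. This gives $Q_n\xrightarrow{P}K(q)$.

Conversely, suppose $Q_n$ converges in distribution, and let $K$ be a point in the support of the limit. For each $\epsilon>0$, $\liminf P(|Q_n-K|<\epsilon)>0$. By (4.1), for all large $n$ there is a number $h\le1$ with
$$F_n(h)\le(1+\epsilon)\rho(n),\qquad\Big|\frac{2m}{2m-1}\kappa_n(h)-K\Big|<2\epsilon .$$
Letting $\epsilon$ decrease slowly produces a nonrandom efficient sequence along which $\kappa_n$ converges. By Lemma 3.6c), $B$ is regularly varying.

It remains to prove (2.1). Put $w_n=\frac{2m-1}{2m}E\min(Q_n,2)$. Substitute $\hat h$ in (3.13), and use (4.1) and $P(Q_n>2)\to0$. Bounded convergence gives, for each fixed $a>0$,
$$\log\frac{\rho(an)}{\rho(n)}\le(a^{-1}-1)w_n+o(1).$$
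Because $\log\rho$ is Lipschitz in $\log x$,
$$\sum_{k\le n}\frac1k\log\frac{\rho(ak)}{\rho(k)}=\int_1^n\log\frac{\rho(ax)}{\rho(x)}\,\frac{dx}x+O(1)=\log a\,\log\rho(n)+O(1).$$
Therefore
$$\log a\,\frac{\log\rho(n)}{\log n}\le(a^{-1}-1)\frac{2m-1}{2m}\bar Q_n+o(1).$$
Divide by $a^{-1}-1$ and let $a\to1$, once from each side. This proves (2.1). The range of the limit points follows from (3.5).

**Proof of c).** Since $ND_n\xrightarrow{P}0$, we may work on the event that $ND_n$ is below a small constant. On this event each cell $I$ has $G_n(I)\le C/N$. For a polynomial $p$ of degree at most $m$, integration by parts gives
$$\int_Ip^2\,dG_n\ge(c/N-CD_n)\sup_Ip^2 .$$
Hence $\max_kP_{kk}\le CN/n$. Also $\operatorname{tr}P\le(m+1)N$.

Let $\Gamma=|(I-P)\mathbf f|^2$. On a cell $I$ choose $p$ to match $f,\dots,f^{(m-1)}$ at the left endpoint, with $p^{(m)}$ equal to the average of $f^{(m)}$ over $I$. Then
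$$\sup_I(f-p)^2\le N^{1-2m}\int_I(f^{(m)}-p^{(m)})^2 .$$
The sum of these integrals over the cells is at most $J(f)$. For $m<s<m+1$ it is also at most
$$N^{-2(s-m)}\iint\frac{|f^{(m)}(x)-f^{(m)}(y)|^2}{|x-y|^{1+2(s-m)}}\,dx\,dy,$$
and the double integral is finite for $f\in W_2^s$. In either case $\Gamma\le CnN^{-2s}$.

Expanding (1.3), the diagonal of $e'Pe$ cancels and we obtain
$$n(\hat S_n^2-S_n^2)=\Gamma+2\mathbf f'(I-P)e-\sum_{k\ne l}P_{kl}e_ke_l+\sum_kP_{kk}(\hat e_k^2-e_k^2).$$
By their conditional variances, the second and third terms are $O_p(\sqrt\Gamma)$ and $O_p(\sqrt N)$. The fourth is bounded in absolute value by
$$\frac{CN}n\,|\hat e-e|\,(|\hat e|+|e|)=O_p\Big(\frac N{\sqrt n}\sqrt{\Gamma+N}\Big)=o_p(\sqrt{\Gamma+N}).$$
This proves (2.2).

In Theorem 1.3a) we may assume $s<m+1$, and then (2.2) is $o_p(r_n)$. In Theorem 1.3b) it is $O_p(r_n)$, and $f\notin\mathcal S$. In both cases it is $o_p(\rho(n))$ by (3.5). Part a) of Theorem 2.1 completes the proof.

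**Proof of d).** We combine Baire's theorem with the random sign mixtures of minimax testing (Ingster and Suslina 2003). Write $B_f$ and $\rho_f$ to show the dependence on $f$. For each integer $L\ge1$ let
$$U_L=\{f\in W_2^m:\ \rho_f(n)>Lz\text{ and }P_f(\hat R_n\le z)>1-1/L\text{ for some }n\ge L,\ z>0\}.$$
For fixed $n$, $\sqrt{\rho_f(n)}$ is Lipschitz in $f$ by (3.3), and $P_f$ is continuous in $f$ in total variation. So $U_L$ is open.

It suffices to show that $U_L$ is dense. The nontrivial members of $\bigcap_LU_L$ then form a dense $G_\delta$ set, and by Lemma 3.2 each of them has the required subsequence.

The nontrivial members of $\mathcal S$ are dense in $W_2^m$. Fix one, $f_0$, and fix $\epsilon>0$. By hypothesis, Lemma 3.2 and (3.5), there is a constant $C_0>0$ with $P_{f_0}(\hat R_n>C_0r_n)\to0$.

Take a nonzero $\chi\in C_c^\infty(0,1)$. Let $N=\lceil\xi n^{2/(4m+1)}\rceil$, with $\xi>0$ to be chosen. For $\omega\in\{-1,1\}^N$ put
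$$\Psi(t)=\epsilon N^{-3m}\sum_{i=1}^N\omega_i\chi(Nt-i+1),\qquad\psi=\Psi^{(2m)},\qquad f_\omega=f_0+\psi .$$
Then $\|\psi\|_{W_2^m}\le C\epsilon$, $\|\psi\|\ge c\epsilon N^{-m}$ and $\|\Psi\|\le CN^{-2m}\|\psi\|$. Here and through (4.2), the constants $c,C$ do not depend on $\epsilon$, $\xi$ or $\omega$.

*Every $f_\omega$ has large risk.* Let $u_h$ correspond to $f_\omega$, and put $b=f_\omega-u_h$. The Euler equation is $(-1)^mh^{2m}u_h^{(2m)}=gb$. Since $\psi=b+u_h-f_0$, integration by parts gives
$$\int\psi^2=\int b\psi+\int(u_h^{(2m)}-f_0^{(2m)})\Psi .$$
Thus
$$\|\psi\|\le C[1+(Nh)^{-2m}]\,\|b\|+CN^{-2m}\|f_0^{(2m)}\| .$$
For large $n$ and all $h\ge1/N$, it follows that $B_{f_\omega}(h)\ge c\epsilon^2N^{-2m}$. For $h<1/N$ we have $\gamma/(nh)\ge\gamma N/n$, which is of larger order than $N^{-2m}$. So, for large $n$ and every $\omega$,
$$\rho_{f_\omega}(n)\ge c\epsilon^2\xi^{-2m}r_n.\tag{4.2}$$
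Fix $\xi$ so small that the right side exceeds $LC_0r_n$.

*The statistic stays small for some $f_\omega$.* Let $\Lambda$ be the likelihood ratio of $2^{-N}\sum_\omega P_{f_\omega}$ with respect to $P_{f_0}$. Let $s_i$ be the sum of $\psi(t_k)^2/\sigma^2$ over the knots in the $i$th cell. On the event $ND_n\le1$ we have $s_i\le CnN^{-2m-1}$, and hence
$$E_{f_0}(\Lambda^2\mid\text{knots})=\prod_i\cosh s_i\le\exp(Cn^2N^{-4m-1})\le C_1,$$
where $C_1$ does not depend on $n$. By the Cauchy–Schwarz inequality,
$$2^{-N}\sum_\omega P_{f_\omega}(\hat R_n>C_0r_n)\le P(ND_n>1)+[C_1P_{f_0}(\hat R_n>C_0r_n)]^{1/2}\to0 .$$

For large $n$, therefore, some $f_\omega$ belongs to $U_L$, with $z=C_0r_n$. It lies within $C\epsilon$ of $f_0$, so $U_L$ is dense. ∎

## 5. Bias of a natural spline outside the class $\mathcal S$

We first show that $B$ is regularly varying for piecewise smooth functions. We then construct a function whose bias imitates different powers at different scales.

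Let $0=x_0<x_1<\dots<x_p=1$. Suppose $f\in W_2^m$ has $2m$ square integrable derivatives on each $(x_{i-1},x_i)$. For $m\le k\le2m-1$ put
$$\Delta_{ki}=f^{(k)}(x_i+)-f^{(k)}(x_i-),$$
where $f^{(k)}$ is taken to be zero outside $[0,1]$. All the $\Delta_{ki}$ vanish exactly when $f\in\mathcal S$.

**Theorem 5.1.** *Suppose this $f$ is not in $\mathcal S$, and let $k$ be the least order for which some $\Delta_{ki}\ne0$. Then $B(h)/h^{2k+1}$ has a finite positive limit as $h\to0$.*

*Proof.* The bias $b=f-u_h$ satisfies $\langle b,v\rangle_*=h^{2m}J(f,v)$ for all $v\in W_2^m$. Integration by parts gives
$$J(f,v)=(-1)^m\int f^{(2m)}v-\sum_i\sum_{l=k}^{2m-1}(-1)^{l-m}\Delta_{li}\,v^{(2m-1-l)}(x_i).$$
Put $j=2m-1-k$. Let $\phi_i$ represent the functional $v\mapsto h^{j+1/2}v^{(j)}(x_i)$ in the inner product $\langle\cdot,\cdot\rangle_*$. Bounding the integral and the terms with $l>k$ by (3.1), we get
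$$\Big\|h^{-k-1/2}b+(-1)^{k-m}\sum_i\Delta_{ki}\phi_i\Big\|_*=O(h^{1/2}).\tag{5.1}$$

Let $\Omega_0=[0,\infty)$, $\Omega_p=(-\infty,0]$, and $\Omega_i=\mathbb R$ otherwise. On $W_2^m(\Omega_i)$ use the squared norm $g(x_i)\int w^2+\int(w^{(m)})^2$. Let $\psi_i\ne0$ represent the functional $w\mapsto w^{(j)}(0)$ in this space.

Given $\epsilon>0$, choose $\tilde\psi_i$ within $\epsilon$ of $\psi_i$ and supported in some $[-L,L]$. Put $\tilde\phi_i(t)=h^{-1/2}\tilde\psi_i((t-x_i)/h)$.

For $v\in W_2^m$ set $w(y)=\zeta(y)h^{1/2}v(x_i+hy)$. Here $\zeta$ is a smooth cutoff that equals one on $[-L,L]$ and zero outside $[-L-1,L+1]$, with derivatives bounded independently of $L$. For small $h$, (3.1) shows that $w\in W_2^m(\Omega_i)$ with norm at most $C\|v\|_*$, where $C$ does not depend on $L$.

A change of variables and the continuity of $g$ now give
$$\langle\tilde\phi_i,v\rangle_*=\int g(x_i+hy)\tilde\psi_iw+\int\tilde\psi_i^{(m)}w^{(m)}=w^{(j)}(0)+[O(\epsilon)+o(1)]\,\|v\|_* ,$$
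uniformly in $v$. Since $w^{(j)}(0)=\langle\phi_i,v\rangle_*$, we have $\|\phi_i-\tilde\phi_i\|_*\le C\epsilon+o(1)$.

For small $h$ the $\tilde\phi_i$ have disjoint supports. Letting $h\to0$ and then $\epsilon\to0$, we conclude from (5.1) that
$$\frac{B(h)}{h^{2k+1}}\to\sum_i\Delta_{ki}^2\,g(x_i)\int_{\Omega_i}\psi_i^2>0 .\qquad ∎$$

**Proof of Theorem 1.2.** Part a) follows from Theorem 2.1b), using (3.4) when $f\in\mathcal S$ and Theorem 5.1 otherwise. The same argument gives the limit $K(2k+1)$ for all the piecewise smooth functions of Theorem 5.1.

For part b), let $q_i$ be a sequence in $(0,4m)$ in which every rational number of that interval occurs infinitely often. Put
$$N_i=2^{i^3},\qquad w_i=2^{i^2}N_i^{-4m}.$$
Use only indices $i\ge2$ large enough that $N_i/i>m$. On the disjoint blocks $N_i/i\le j\le iN_i$ define
$$f_j^2=w_i\,j^{-1}(j/N_i)^{-q_i},$$
and set $f_j=0$ elsewhere. Let $f=\sum f_j\varphi_j$. Sums over the $i$th block satisfy
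$$\sum f_j^2\le i^{4m+2}w_i,\qquad\sum j^{4m}f_j^2\le i^{4m+2}2^{i^2}.\tag{5.2}$$

*Smoothness.* Let $v_i\in\mathcal S$ be the part of $f$ from the $i$th block. For $0<s<2m$ we have the interpolation inequality $\|v\|_{W_2^s}\le C\|v\|^{1-s/2m}\|v\|_{W_2^{2m}}^{s/2m}$. With (3.2) and (5.2) it gives
$$\|v_i\|_{W_2^s}^2\le Ci^{4m+2}2^{i^2}N_i^{2s-4m}.$$
So $\sum v_i$ converges in $W_2^s$ for every $s<2m$. Taking $s>2m-1/2$ shows that it converges in $C^{2m-1}$. Hence $f$ satisfies the natural boundary conditions.

*The bias.* Fix $y>0$ and a rational $q\in(0,4m)$. Let $i\to\infty$ through the indices with $q_i=q$, and evaluate (3.3) at $h=y/N_i$. By (5.2), the other blocks contribute at most
$$Ch^{4m}\sum_{l<i}l^{4m+2}2^{l^2}+\sum_{l>i}l^{4m+2}w_l=o(w_i).$$
The contribution of the $i$th block, divided by $w_i$, is a Riemann sum in $x=j/N_i$. Its integrand is dominated by $C\min(x^{4m-1-q},x^{-1-q})$. By (3.2),
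$$\frac{B(y/N_i)}{w_i}\to\int_0^\infty x^{-1-q}\left[\frac{(xy/\alpha)^{2m}}{1+(xy/\alpha)^{2m}}\right]^2dx=C_qy^q,\qquad0<C_q<\infty .$$

*The limits.* Apply Lemma 3.6b) with $\eta_i=1/N_i$ and $n_i=\lceil\gamma N_i/B(1/N_i)\rceil$. By (4.1), both $Q_{n_i}$ and $Q^o_{n_i}$ converge in probability to $K(q)$. These values are dense in $[0,K(4m)]$, and a diagonal argument gives every point of the interval. ∎

## References

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation.* Cambridge University Press.

Bull, A. D. and Nickl, R. (2013). Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields* 156, 889–919.

Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* 34, 202–228.

Cox, D. D. (1984). Gaussian approximation of smoothing splines. Technical Report 743, Department of Statistics, University of Wisconsin, Madison.

Cox, D. D. (1988). Approximation of method of regularization estimators. *Ann. Statist.* 16, 694–712.

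Doob, J. L. (1953). *Stochastic Processes.* Wiley, New York.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39, 2626–2657.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* 22, 835–866.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* 14, 1101–1112.

Naimark, M. A. (1967). *Linear Differential Operators, Part I.* Ungar, New York.

Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. *J. Amer. Statist. Assoc.* 83, 1134–1143.

Nychka, D. (1990). The average posterior variance of a smoothing spline and a consistent estimate of the average squared error. *Ann. Statist.* 18, 415–428. Report version: The mean posterior variance of a smoothing spline and a consistent estimate of the mean squared error, Institute of Statistics Mimeograph Series 1688, North Carolina State University.

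Rice, J. and Rosenblatt, M. (1983). Smoothing splines: regression, derivatives and deconvolution. *Ann. Statist.* 11, 141–156.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34, 229–253.

Sniekers, S. and van der Vaart, A. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. *Electron. J. Statist.* 9, 2475–2527.

Speckman, P. (1983). Efficient nonparametric regression with cross validated smoothing splines. Unpublished manuscript.

Sudjianto, A. and Zhang, A. (2026). Gaussian process covariances for the prediction error of boosted trees. arXiv:2612.48777.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* 43, 1391–1428.

Utreras, F. I. (1988). Boundary effects on convergence rates for Tikhonov regularization. *J. Approx. Theory* 54, 235–249.

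Wahba, G. (1978). Improper priors, spline smoothing and the problem of guarding against model errors in regression. *J. Roy. Statist. Soc. B* 40, 364–372.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. Roy. Statist. Soc. B* 45, 133–150.
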